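\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tmix}{T_{\mathrm{mix}}}

\title{Block Factorization of Entropy Is Stable under Weak Interactions of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be any distribution on a finite product space that satisfies block factorization of entropy with constant $C$ under all pinnings. We prove that this property survives, with a constant depending only on $C$, when $\mu$ is multiplied by $\exp(\sum_A\Phi_A)$ and the oscillations of the terms containing any one variable sum to at most $1/(3C)$. A term may involve any number of variables, and $\mu$ needs neither a graphical structure nor a marginal lower bound. The radius is optimal up to a constant factor. In particular, the Glauber dynamics for an Ising model in the interior of the uniqueness regime, with any degree and any fields, keeps its $O(n\log n)$ mixing time under such perturbations, up to a radius that depends only on the gap to the threshold.

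The main tool is a boosting theorem. It carries block factorization along any segment of interactions of bounded norm on which a block version of spectral independence holds.
\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta\ge3$. The Ising model with \emph{edge activity} $\beta>0$ and \emph{local fields} $\boldsymbol\lambda\in\mathbb R_{>0}^V$ is the distribution
\[
\forall x\in\{-1,+1\}^V,\qquad \mu(x)\propto\prod_{\{u,v\}\in E:\,x_u=x_v}\beta\prod_{v:\,x_v=+1}\lambda_v .
\]
The \emph{Glauber dynamics} repeatedly chooses a uniform vertex and resamples its spin conditional on all other spins. Its \emph{mixing time} $\tmix(\epsilon)$ is the number of steps needed, from the worst start, to come within total variation distance $\epsilon$ of the stationary distribution.

The chain is rapidly mixing in the \emph{uniqueness regime} with gap $\delta\in(0,1)$,
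\begin{equation}\label{eq:unique}
\frac{\Delta-2+\delta}{\Delta-\delta}\le\beta\le\frac{\Delta-\delta}{\Delta-2+\delta}.
\end{equation}
For bounded degrees, $O(n\log n)$ mixing was proved in \cite{MS13,CLV21}. Chen, Feng, Yin and Zhang \cite{CFYZ21} obtained it for all degrees and comparable fields. Their tool is a \emph{boosting theorem}, which transfers an entropy inequality between two Boolean distributions that differ by a field, assuming spectral independence in $\infty$-norm with all fields. They asked for boosting under a weaker hypothesis and beyond the Boolean domain. Concurrent and later work \cite{AJKPV21b,CE22,CFYZ22} treated arbitrary fields and other two-spin systems. The strongest of the usual entropy inequalities, \emph{block factorization} \cite{CP21}, is now known in the regime \eqref{eq:unique} \cite{CCP25}, and for totally connected, marginally bounded, spectrally independent pairwise systems \cite{BCCPSV22,GP27}.

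We ask whether these results are robust: do they persist when a small error of unknown form is added to the Hamiltonian? An \emph{interaction} is a family $\Phi=(\Phi_A)_{\emptyset\ne A\subseteq V}$ of real functions, where $\Phi_A$ depends only on the spins in $A$. We call $|A|$ the \emph{order} of the term. Define
\[
\mu^{(\Phi)}(x)\propto\mu(x)\exp\Big(\sum_A\Phi_A(x_A)\Big),\qquad
o_A\triangleq\max\Phi_A-\min\Phi_A,\qquad
\norm\Phi\triangleq\max_{v\in V}\sum_{A\ni v}o_A .
\]
This is the norm of absolutely summable interactions, in which Gibbs measures are usually defined \cite{Geo11}. It does not penalize the order of a term.

The available perturbation methods pay either for the volume or for the order. The Holley--Stroock lemma \cite{HS87} loses a factor that can be exponential in $n\norm\Phi$. Dobrushin-type conditions \cite{Dob68,CMT15} and the Hessian condition of \cite{AJKPV24} charge a parity of order $k$ about $k$ times its oscillation. Other results cover finite-range perturbations on lattices \cite{DS87}, quadratic perturbations \cite{AKV24}, and weakly coupled components \cite{CCP25}. Zero-freeness needs terms of order $k$ to have strength $O(1/\sqrt k)$ even around a product measure \cite{Bar24}, and high-temperature analyticity fails in the norm above \cite{DM88}. Spectral independence in $\infty$-norm is not stable either. Adding the single term $t\,x_0\,\mathrm{Maj}(x_1,\dots,x_k)$ to the uniform measure gives $x_0$ total influence $\Theta(\sqrt k)$, for any fixed $t>0$.

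We show that the optimal mixing time is nevertheless stable.

\begin{theorem}\label{thm:ising}
For every $\delta\in(0,1)$ there are $r_\delta=\e^{-O(1/\delta)}$ and $C_\delta=\e^{O(1/\delta)}$ with the following property. Let $\mu$ be an Ising model on an $n$-vertex graph of maximum degree $\Delta\ge3$, with arbitrary fields and with $\beta$ satisfying \eqref{eq:unique}. For every interaction $\Phi$ with $\norm\Phi\le r_\delta$, the Glauber dynamics on $\mu^{(\Phi)}$ satisfies
\[
\forall\epsilon\in(0,1),\qquad \tmix(\epsilon)\le C_\delta\, n\log\frac n\epsilon .
\]
\end{theorem}

The terms of $\Phi$ may have any order up to $n$, and their supports need not be related to $G$.

\subsection{Results for general distributions}

From now on $\mu$ is any distribution on a product $\prod_{v\in V}Q_v$ of finite sets, with arbitrary support, and $n=|V|$. We write $\mu_S$ for its marginal on $S$. A \emph{pinning} is a configuration $\tau$ on a possibly empty set $\Lambda$ with $\mu_\Lambda(\tau)>0$, and $\mu^\tau$ is the conditional distribution. Let $\Ent_\mu f=\E_\mu[f\log f]-\E_\mu f\log\E_\mu f$. Let $\mu[\Ent_Tf]$ be the expected entropy of $f$ given the spins outside $T$, and define $\mu[\Var_Tf]$ likewise. A \emph{random set} is a random subset of $V$ that is independent of the spins.

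\begin{definition}[block factorization under all pinnings \cite{CP21}]
Let $C\ge1$. We say that $\mu$ satisfies $\BF(C)$ if for every pinning $\tau$, every $\gamma\in[0,1]$, every random set $T$ with $\Pr[v\in T]\ge\gamma$ for all $v$, and every $f\ge0$,
\[
\gamma\,\Ent_{\mu^\tau}f\le C\;\E_T\,\mu^\tau[\Ent_Tf].
\]
\end{definition}

Shearer's inequality says that product measures satisfy $\BF(1)$. Taking for $T$ a uniform vertex, $\BF(C)$ gives the Glauber dynamics a modified log-Sobolev constant of at least $1/(Cn)$. It controls every other heat-bath block dynamics in the same way. Our main result is a Holley--Stroock principle in which the oscillation is measured per variable.

\begin{theorem}[stability of block factorization]\label{thm:stable}
Let $\mu$ satisfy $\BF(C)$ and let $\Phi$ be an interaction.
\begin{enumerate}
\item If $\norm\Phi\le\frac1{3C}$, then $\mu^{(\Phi)}$ satisfies $\BF(C')$, where $C'$ depends only on $C$.
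\item If $\norm\Phi\le\frac1{50C^2}$, then $\mu^{(\Phi)}$ satisfies $\BF(2C^2)$.
\end{enumerate}
\end{theorem}

The radius in (1) cannot be raised to $4/C$. The Curie--Weiss measure proportional to $\exp(b(\sum_vx_v)^2/2n)$ satisfies $\BF(C)$ at $b=1-1/C$ \cite{CCP25}. An interaction of norm less than $4/C$ moves it to $b=1+1/C$, where the Glauber dynamics is exponentially slow (see \cite{LLP10}).

The proof uses the following strengthening of spectral independence.

\begin{definition}[block spectral independence]
A \emph{packing} is a family of weights $w_S\ge0$, $\emptyset\ne S\subseteq V$, with $\sum_{S\ni v}w_S\le1$ for all $v$. Let $\eta(\mu)$ be the least $\eta\ge1$ such that for every pinning $\tau$, packing $w$ and function $f$,
\[
\sum_Sw_S\,\Var_{\mu^\tau}\big(\E_{\mu^\tau}[f\mid X_S]\big)\le\eta\,\Var_{\mu^\tau}f .
\]
\end{definition}

For packings by singletons this is spectral independence \cite{ALO20} with parameter $\eta-1$. Product measures have $\eta=1$.

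\begin{theorem}[Lipschitz property]\label{thm:lip}
For every distribution $\mu$ and every interaction $\Phi$,
\[
\Big|\frac1{\eta(\mu^{(\Phi)})}-\frac1{\eta(\mu)}\Big|\le\norm\Phi .
\]
Moreover, suppose that $\eta(\mu)\norm\Phi<1$ and that the Glauber dynamics on $\mu$ has spectral gap at least $\alpha$ under every pinning. Then on $\mu^{(\Phi)}$ it has spectral gap at least $(1-\eta(\mu)\norm\Phi)\,\alpha$ under every pinning.
\end{theorem}

In the next theorem the interaction does not have to be small.

\begin{theorem}[boosting theorem for block factorization]\label{thm:boost}
Let $\mu$ satisfy $\BF(C)$, let $L>0$, and let $\norm\Phi\le L$. If $\eta(\mu^{(s\Phi)})\le\eta$ for all $s\in[0,1]$, then $\mu^{(\Phi)}$ satisfies $\BF(C')$, where $C'$ depends only on $C$, $L$ and $\eta$.
\end{theorem}

Compared with \cite{CFYZ21}, the alphabet is arbitrary, the field is replaced by any interaction, and the hypothesis concerns only the segment between the two distributions. No marginal condition, as used in \cite{CE22,CFYZ22}, is needed. In exchange, spectral independence is required for blocks, and our bound on $C'$ is very large; see \eqref{eq:constant}.

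We record two more consequences. A \emph{pairwise system} is a distribution proportional to a product of nonnegative functions of at most two spins. It is \emph{totally connected} if its support is connected by single-site moves under every pinning. It is \emph{$b$-marginally bounded} if all positive one-site marginals are at least $b$ under every pinning.

\begin{corollary}\label{cor:pairwise}
Let $\mu$ be a totally connected, $b$-marginally bounded pairwise system on $n\ge2$ sites that is $\eta_0$-spectrally independent under all pinnings. There are $r,K>0$, depending only on $b$ and $\eta_0$, such that the Glauber dynamics on $\mu^{(\Phi)}$ has $\tmix(\epsilon)\le Kn\log(n/\epsilon)$ whenever $\norm\Phi\le r$.
\end{corollary}

On bounded-degree graphs this covers the hard-core model at a fixed fugacity in its uniqueness regime, and proper colorings with a fixed number $q\ge11\Delta/6$ of colors \cite{CLV21,BCCPSV22}. On the lattice, the stability extends over the whole high-temperature phase.

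\begin{corollary}\label{cor:lattice}
Consider the zero-field nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, at any temperature above the critical one. There is $r>0$ such that, after adding any translation-invariant interaction $\Phi$ with $\sum_{A\ni0}o_A\le r$, the system has exactly one translation-invariant Gibbs measure.
\end{corollary}

\subsection{Open problems}

The constant $C'$ in Theorem~\ref{thm:stable}(1) is doubly exponential in $C$. We do not know whether $C'=O(C)$ is possible at a radius of order $1/C$, as Theorem~\ref{thm:lip} suggests. Likewise, our radius in Theorem~\ref{thm:ising} is exponentially small in $1/\delta$, while one would expect order $\delta$.

It would also be useful to bound $\eta$ for distributions with conserved quantities, such as the uniform distribution on the bases of a matroid. Theorem~\ref{thm:lip} would apply to them unchanged.

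\section{Proof outline}

Block factorization gives a bound on $\eta$, which Theorem~\ref{thm:lip} then spreads to nearby distributions. Both steps are proved in Section~\ref{sec:SI}.

\begin{lemma}\label{lem:BF-SI}
If $\mu$ satisfies $\BF(C)$, then $\eta(\mu)\le\e C$.
\end{lemma}

The main task is to pass from variance back to entropy. We track how much relative entropy can be seen on a sparse random set.

\begin{definition}[contraction profile]
A random set $S$ is \emph{$q$-sparse} if $\Pr[v\in S]\le q$ for all $v$. Let $\kappa_\mu(q)$ be the least $\kappa\ge0$ such that
\[
\E_S\,\KL{\nu_S}{\mu^\tau_S}\le\kappa\,\KL{\nu}{\mu^\tau}
\]
for every pinning $\tau$, every $q$-sparse $S$ and every distribution $\nu\ll\mu^\tau$.
\end{definition}

The profile is nondecreasing, and $\kappa_\mu(q)\le\min\{1,nq\}$ by data processing. Taking $T=V\setminus S$ and using the chain rule \eqref{eq:chain} below gives
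\begin{equation}\label{eq:BF-kappa}
\BF(C)\quad\Longrightarrow\quad\kappa_\mu(q)\le1-\frac{1-q}C\quad\text{for all }q\in[0,1].
\end{equation}

\subsection{Three lemmas on the contraction profile}

The first lemma transfers block factorization, provided that the profile of the \emph{perturbed} distribution is under control.

\begin{lemma}\label{lem:transfer}
If $\mu$ satisfies $\BF(C)$ and $\kappa_{\mu^{(\Phi)}}(\norm\Phi)\le\kappa<1$, then $\mu^{(\Phi)}$ satisfies $\BF(C/(1-\kappa))$.
\end{lemma}

The second lemma is the key step. The profile is an entropic quantity, but its rate of change is bounded by a variance quantity.

\begin{lemma}\label{lem:profile}
If $\eta(\mu^{(s\Phi)})\le\eta$ for all $s\in[0,1]$, then $\kappa_{\mu^{(\Phi)}}(q)\le\kappa_\mu(q)+8\eta\norm\Phi$ for all $q$.
\end{lemma}

This additive loss would soon make the bound trivial. The third lemma repairs it by passing to sparser sets.

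\begin{lemma}\label{lem:amplify}
Let $\mu$ be any distribution.
\begin{enumerate}
\item If $\kappa_\mu(1/k)\le1/3$ for an integer $k\ge2$, then $\kappa_\mu(1/k^3)\le1/6$.
\item If $\mu$ satisfies $\BF(C)$, then $\kappa_\mu(16^{-\lceil3C\rceil})\le1/6$.
\end{enumerate}
\end{lemma}

The three lemmas are proved in Sections~\ref{sec:decomp}, \ref{sec:profile} and~\ref{sec:amplify}.

\subsection{Boosting and stability}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Write $\mu_s=\mu^{(s\Phi)}$. Put $\ell=\lceil48\eta L\rceil$, $k_0=16^{\lceil3C\rceil}$ and $k_{i+1}=k_i^3$. By Lemma~\ref{lem:amplify}(2), $\kappa_{\mu_0}(1/k_0)\le1/6$.

Suppose that $\kappa_{\mu_{i/\ell}}(1/k_i)\le1/6$ for some $i<\ell$, and let $s\in[i/\ell,(i+1)/\ell]$. Lemma~\ref{lem:profile} gives $\kappa_{\mu_s}(1/k_i)\le1/6+8\eta L/\ell\le1/3$. Lemma~\ref{lem:amplify}(1) then gives $\kappa_{\mu_s}(1/k_{i+1})\le1/6$. By induction and monotonicity, $\kappa_{\mu_s}(1/k_\ell)\le1/6$ for all $s\in[0,1]$.

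Now add $\Phi$ in $\lceil Lk_\ell\rceil$ equal steps. Each step has norm at most $1/k_\ell$, so Lemma~\ref{lem:transfer} applies to it with $\kappa=1/6$. We obtain $\BF(C')$ with
\begin{equation}\label{eq:constant}
C'=C\,(6/5)^{\lceil Lk_\ell\rceil},\qquad k_\ell=16^{\lceil3C\rceil\,3^{\ell}}.
\end{equation}
This depends only on $C$, $L$ and $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:BF-SI} and Theorem~\ref{thm:lip}, $1/\eta(\mu^{(s\Phi)})\ge1/(\e C)-\norm\Phi$ for $s\in[0,1]$. In case (1) this gives $\eta(\mu^{(s\Phi)})\le30C$, and Theorem~\ref{thm:boost} applies with $L=1/(3C)$.

In case (2) it gives $\eta(\mu^{(s\Phi)})\le3C$. With $L=\norm\Phi$, Lemma~\ref{lem:profile} and \eqref{eq:BF-kappa} yield
\[
1-\kappa_{\mu^{(\Phi)}}(L)\ge\frac{1-L}C-24CL\ge\frac{1-25C^2L}{C}\ge\frac1{2C}.
\]
Lemma~\ref{lem:transfer} finishes the proof.
\end{proof}

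\section{Definitions and Preliminaries}

Adding a constant to a term does not change $\mu^{(\Phi)}$, so we always assume $0\le\Phi_A\le o_A$. The distributions $\mu$ and $\mu^{(\Phi)}$ have the same support, and $(\mu^{(\Phi)})^\tau=(\mu^\tau)^{(\Phi)}$. The property $\BF(C)$, and upper bounds on $\eta$ and $\kappa$, pass from $\mu$ to every $\mu^\tau$. A packing has total weight at most $n$, so $\eta(\mu)\le n$.

\subsection{Variance, entropy and mixing}

Let $\F$ stand for $\Var$ or $\Ent$, with $f\ge0$ in the second case. The chain rule states that
\begin{equation}\label{eq:chain}
\F_\mu f=\F_\mu\big(\E_\mu[f\mid X_S]\big)+\mu[\F_{V\setminus S}f].
\end{equation}
For $\F=\Ent$ and $f=\nu/\mu$, the first term on the right is $\KL{\nu_S}{\mu_S}$. More generally, the expected conditional variance or entropy of $f(X)$ can only decrease when we condition on more information. We also use the variational inequality
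\begin{equation}\label{eq:variational}
\E_\nu\log h\le\KL\nu\mu+\log\E_\mu h,
\end{equation}
valid for every $h\ge0$ that is positive on the support of $\nu$.

Let $P^{\mathrm{GD}}$ be the Glauber dynamics on $\mu$. If $\mu$ satisfies $\BF(C)$, then convexity and \eqref{eq:BF-kappa} give
\begin{equation}\label{eq:decay}
\KL{\nu P^{\mathrm{GD}}}\mu\le\frac1n\sum_v\KL{\nu_{V\setminus\{v\}}}{\mu_{V\setminus\{v\}}}\le\Big(1-\frac1{Cn}\Big)\KL\nu\mu .
\end{equation}

\subsection{Dual forms}

Let $\Pi_S=\E_\mu[\,\cdot\mid X_S]$ act on functions of mean zero. The map $f\mapsto(\sqrt{w_S}\,\Pi_Sf)_S$ has the same norm as its adjoint. Hence $\eta(\mu)$ is also the least $\eta\ge1$ such that
\begin{equation}\label{eq:var-dual}
\Var_{\mu^\tau}\Big(\sum_Sw_Sg_S\Big)\le\eta\sum_Sw_S\Var_{\mu^\tau}g_S
\end{equation}
for all pinnings $\tau$, packings $w$ and functions $g_S$ of $X_S$. The entropic analogue is the usual duality with Brascamp--Lieb inequalities \cite{CC09}.

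\begin{lemma}\label{lem:dual}
Let $m$ be a distribution, let $w$ be a probability distribution on subsets of $V$, and let $p>0$. The following are equivalent, where $S$ ranges over the support of $w$.
\begin{enumerate}
\item $p\sum_Sw_S\KL{\nu_S}{m_S}\le\KL\nu m$ for all $\nu\ll m$.
\item $\E_m\prod_Sh_S^{pw_S}\le\prod_S(\E_mh_S)^{pw_S}$ for all functions $h_S\ge0$ of $X_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the left side of (2). Assume (1). We may suppose $Z>0$ and put $\nu=m\prod_Sh_S^{pw_S}/Z$. By \eqref{eq:variational} for each marginal,
\[
\log Z=p\sum_Sw_S\E_\nu\log h_S-\KL\nu m\le p\sum_Sw_S\log\E_mh_S .
\]
Conversely, assume (2) and take $h_S=\nu_S/m_S$, so that $Z\le1$. Then \eqref{eq:variational} with $h=\prod_Sh_S^{pw_S}$ gives (1).
\end{proof}

\section{Decomposition into Pinnings}\label{sec:decomp}

In this section we prove Lemma~\ref{lem:transfer}. We write $\mu^{(\Phi)}$ as a mixture of pinnings of $\mu$, by a construction of Edwards--Sokal type \cite{ES88} that is close to the event-field dynamics of \cite[Remark 1.5]{CJMYZ26}. The comparison with an independent random set was used for pair interactions by Guo and Pan \cite[Proposition 4.2]{GP27}.

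\begin{lemma}\label{lem:decomp}
Let $\pi=\mu^{(\Phi)}$. Let $U$ be the union of a random family that contains each $A$ independently with probability $1-\e^{-o_A}$. Then $U$ is $\norm\Phi$-sparse. Moreover, there is a random pinning $\sigma$ such that for $\F\in\{\Var,\Ent\}$, every $f$ and every $T\subseteq V$,
\begin{align}
\E_\sigma\,\mu^\sigma[\F_Tf]&\le\pi[\F_Tf],\label{eq:upper}\\
\E_\sigma\,\F_{\mu^\sigma}f&\ge\E_U\,\pi[\F_{V\setminus U}f].\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
We have $\Pr[v\in U]=1-\exp(-\sum_{A\ni v}o_A)\le\norm\Phi$.

Let $X\sim\pi$, and let $\xi=(\xi_A)$ be independent exponential variables of mean one, independent of $X$. Realize $U$ as the union of all $A$ with $\xi_A<o_A$. Let
\[
\omega=\{A:\xi_A<\Phi_A(X_A)\},\qquad W=\bigcup_{A\in\omega}A,\qquad\sigma=X_W .
\]
The joint law of $(X,\omega)$ is proportional to $\mu(x)\prod_{A\in\omega}(\e^{\Phi_A(x_A)}-1)$. The product depends only on $x_W$. So the law of $X$ given $Y=(\omega,\sigma)$ is $\mu^\sigma$.

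Inequality \eqref{eq:upper} holds because $(Y,X_{V\setminus T})$ contains more information than $X_{V\setminus T}$. For \eqref{eq:lower}, note that $Y$ is a function of $(\xi,X_U)$, and that the law of $X$ given $(\xi,X_U)$ is $\pi^{X_U}$.
\end{proof}

Put $L=\norm\Phi$. If $L>0$, the weights $\Pr[U=S]/L$ form a packing. Thus \eqref{eq:lower} and \eqref{eq:chain} give
\begin{equation}\label{eq:conserve}
\E_\sigma\Var_{\mu^\sigma}f\ge(1-L\eta(\pi))\Var_\pi f,\qquad
\E_\sigma\Ent_{\mu^\sigma}f\ge(1-\kappa_\pi(L))\Ent_\pi f .
\end{equation}
These inequalities play the role that magnetized block factorization has in \cite{CFYZ21}. Applying the lemma to $\mu^\tau$ gives them for every $\pi^\tau$, with the same constants.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $T$ be a random set with $\Pr[v\in T]\ge\gamma$ for all $v$. By \eqref{eq:conserve}, $\BF(C)$ and \eqref{eq:upper},
\[
\gamma(1-\kappa)\Ent_\pi f\le\gamma\,\E_\sigma\Ent_{\mu^\sigma}f\le C\,\E_\sigma\E_T\,\mu^\sigma[\Ent_Tf]\le C\,\E_T\,\pi[\Ent_Tf].
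\]
The same argument applies under every pinning.
\end{proof}

\section{Block Spectral Independence of Perturbed Distributions}\label{sec:SI}

In this section we prove Lemma~\ref{lem:BF-SI} and Theorem~\ref{thm:lip}, and deduce an inequality for Hellinger distances. For singletons, the fact that a spectral gap implies spectral independence is due to \cite{AJKPV24}. For blocks we approximate an eigenfunction by sampling.

\begin{proof}[Proof of Lemma~\ref{lem:BF-SI}]
It suffices to treat the empty pinning. Applying $\BF(C)$ to $1+tf$ and letting $t\to0$ gives the same inequality for the variance.

Fix a packing $w$, and let $\lambda$ be the largest eigenvalue of $\sum_Sw_S\Pi_S$ on functions of mean zero. We must show $\lambda\le\e C$. We may assume $\lambda>0$ and take an eigenfunction $f$ of variance one. Let $\zeta_S$ be independent Poisson variables with means $w_S$, and put
\[
U=\bigcup_{S:\,\zeta_S>0}S,\qquad g=\frac1\lambda\sum_S\zeta_S\,\Pi_Sf .
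\]
Then $g$ is a function of $X_U$, and $\E_\zeta g=f$. With norms taken in $L^2(\mu)$,
\[
\E_\zeta\,\mu[\Var_{V\setminus U}f]\le\E_\zeta\norm{f-g}^2=\frac1{\lambda^2}\sum_Sw_S\norm{\Pi_Sf}^2=\frac1\lambda .
\]
Each vertex lies outside $U$ with probability at least $1/\e$. So the left side is at least $1/(\e C)$.
\end{proof}

The next proof establishes the differential inequality $\frac{d}{ds}\eta(\mu^{(s\Phi)})\le\norm\Phi\,\eta(\mu^{(s\Phi)})^2$ in integrated form. Inequalities of this shape are familiar from trickle-down arguments \cite{AKV24}.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Put $L=\norm\Phi$, $\pi=\mu^{(\Phi)}$, $\eta=\eta(\mu)$ and $\eta'=\eta(\pi)$. Suppose first that $Ln<1$. By \eqref{eq:conserve}, \eqref{eq:var-dual}, and \eqref{eq:upper} with $T=V$,
\[
(1-L\eta')\Var_\pi\Big(\sum_Sw_Sg_S\Big)\le\eta\sum_Sw_S\,\E_\sigma\Var_{\mu^\sigma}g_S\le\eta\sum_Sw_S\Var_\pi g_S .
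\]
This holds under every pinning, so $\eta'\le\eta/(1-L\eta')$. Since $\eta'\le n$,
\[
\frac1\eta\le\frac1{\eta'(1-L\eta')}=\frac1{\eta'}+\frac L{1-L\eta'}\le\frac1{\eta'}+\frac L{1-Ln}.
\]
For general $\Phi$, apply this $N$ times with $\Phi/N$ and let $N\to\infty$. We get $1/\eta\le1/\eta'+L$. The opposite inequality follows from $\mu=\pi^{(-\Phi)}$.

The spectral gap is the largest $\alpha$ such that $\alpha\Var_\mu f\le\frac1n\sum_v\mu[\Var_{\{v\}}f]$ for all $f$. Put $a=1/\eta>L$, and again add $\Phi$ in $N$ equal steps, with $N$ large. After step $j$ the distribution has block spectral independence at most $1/(a-jL/N)$. By \eqref{eq:conserve} and \eqref{eq:upper}, step $j$ multiplies the worst gap over all pinnings by at least $1-\frac{L/N}{a-jL/N}$. The product of these factors telescopes to
\[
\frac{a-(N+1)L/N}{a-L/N},
\]
which tends to $1-\eta L$.
\end{proof}

For $\nu\ll m$, write $N_S=\nu_S/m_S$. Then $\E_m(\sqrt{N_S}-1)^2$ is the squared Hellinger distance between the two marginals on $S$.

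\begin{lemma}\label{lem:hellinger}
If $\eta(m)\le\eta$, then for every packing $w$ and every $\nu\ll m$,
\[
\sum_Sw_S\,\E_m\big(\sqrt{N_S}-1\big)^2\le8\eta\,\KL\nu m .
\]
\end{lemma}

\begin{proof}
Let $g_S=\frac{N_S-1}{N_S+1}\in[-1,1]$ and $g=\sum_Sw_Sg_S$. Put
\[
R\triangleq\E_\nu g-\E_mg=\sum_Sw_S\,\E_m\frac{(N_S-1)^2}{N_S+1}.
\]
Since $(\sqrt z+1)^2\ge z+1$, the left side of the lemma is at most $R$.

Let $t_0=1/(4\eta)$, and let $m_t\propto m\,\e^{tg}$ for $0\le t\le t_0$. The interaction $(tw_Sg_S)_S$ has norm at most $1/(2\eta)$, so $\eta(m_t)\le2\eta$ by Theorem~\ref{thm:lip}. Put $u(t)=\sum_Sw_S\E_{m_t}g_S^2$, and note that $u(0)\le R$. By \eqref{eq:var-dual} and $g_S^4\le g_S^2$, both $g$ and $\sum_Sw_Sg_S^2$ have variance at most $2\eta u(t)$ under $m_t$. By Cauchy--Schwarz,
\[
u'(t)=\Cov_{m_t}\Big(\sum_Sw_Sg_S^2,\ g\Big)\le2\eta u(t).
\]
Hence $u(t)\le\sqrt\e\,R\le2R$, and $\Var_{m_t}g\le4\eta R$. This variance is the second derivative of $\log\E_m\e^{tg}$, so
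\[
\log\E_m\e^{t_0(g-\E_mg)}\le2\eta t_0^2R=t_0R/2 .
\]
Now \eqref{eq:variational} gives $t_0R\le\KL\nu m+t_0R/2$, that is, $R\le8\eta\KL\nu m$.
\end{proof}

\section{The Contraction Profile of Perturbed Distributions}\label{sec:profile}

In this section we prove Lemma~\ref{lem:profile}. As in Gross's proof of hypercontractivity \cite{Gro75}, we let the exponent in the dual inequality vary with time. We differentiate at a maximizer, chosen over both the test functions and the pinnings. Comparing it with further pinnings bounds the derivative by Hellinger distances.

\subsection{Reduction to a maximizer}

Put $L=\norm\Phi$ and $\mu_s=\mu^{(s\Phi)}$. We may assume $L>0$. Fix $\theta_0>\kappa_\mu(q)$ and the law $w$ of a $q$-sparse random set. Below, $S$ ranges over the support of $w$, which may include the empty set, so that $\sum_Sw_S=1$. Let
\[
\theta(s)=\theta_0+8\eta Ls,\qquad p(s)=1/\theta(s).
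\]
It suffices to prove $\kappa_{\mu_1}(q)\le\theta(1)$, so we may assume $\theta(1)<1$.

Let $\tau$ be a pinning, and let each $h_S\ge0$ be a nonzero function on the support of $\mu_S^\tau$. Define
\[
P=\prod_Sh_S^{w_S},\qquad
J(s,\tau,h)=\frac{\E_{\mu_s^\tau}P^{p(s)}}{\prod_S(\E_{\mu_s^\tau}h_S)^{p(s)w_S}},\qquad
M(s)=\max_{\tau,h}J(s,\tau,h).
\]
The ratio $J$ is unchanged when any $h_S$ is rescaled. So the maximum may be taken over a finite union of products of simplices. This set is compact and does not depend on $s$. Both $J$ and $\partial_sJ$ are jointly continuous, because $z^p\log z$ extends continuously to $z=0$.

Constant functions show that $M(s)\ge1$, and Lemma~\ref{lem:dual} gives $M(0)=1$. We will verify that
\begin{equation}\label{eq:derivative}
\partial_sJ(s,\tau,h)\le0\quad\text{whenever}\quad J(s,\tau,h)=M(s).
\end{equation}
Assume this for now. For small $t>0$, let $y_t=(\tau,h)$ be a maximizer at time $s+t$. Then
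\[
\frac{M(s+t)-M(s)}t\le\frac1t\int_s^{s+t}\partial_sJ(s',y_t)\,ds' .
\]
Every limit point of $y_t$ as $t\downarrow0$ is a maximizer at time $s$. So the upper right derivative of the continuous function $M$ is at most zero on $[0,1)$, and $M(1)\le M(0)=1$. Since $w$ was arbitrary, Lemma~\ref{lem:dual} gives $\kappa_{\mu_1}(q)\le\theta(1)$, as required.

\subsection{Verification of \eqref{eq:derivative}}

Fix $s$ and a maximizer $(\tau,h)$. Write $m=\mu_s^\tau$, $\theta=\theta(s)$ and $p=p(s)$. Rescale so that $\E_mh_S=1$ for all $S$. Then $Z\triangleq\E_mP^p=M(s)\ge1$. Let
\[
\nu=\frac{mP^p}Z,\qquad D=\KL\nu m,\qquad N_A=\frac{\nu_A}{m_A},\qquad B_A=\sum_Sw_S\,\E_m[h_S\mid X_A].
\]
The derivative of $\E_{\mu_s^\tau}f$ in $s$ is $\sum_A\Cov_m(f,\Phi_A)$. Therefore
\begin{equation}\label{eq:dlogJ}
\partial_s\log J=\sum_A\E_m\Big[\Phi_A\cdot\big(N_A-1-p(B_A-1)\big)\Big]+p'(s)\,\E_\nu\log P .
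\end{equation}
Here $\E_\nu\log P=\theta(D+\log Z)\ge\theta D$ and $p'(s)=-8\eta Lp^2$. So the last term of \eqref{eq:dlogJ} is at most $-8\eta LpD$.

For the sum, fix $A$ and a configuration $\sigma$ on $A$ with $m_A(\sigma)>0$. Then $\tau\cup\sigma$ is also a pinning. Since $(\tau,h)$ is a maximizer,
\[
Z\,N_A(\sigma)=\E_{m^\sigma}P^p\le Z\prod_S\big(\E_{m^\sigma}h_S\big)^{pw_S}.
\]
If some $\E_{m^\sigma}h_S$ is zero, this still holds, because both sides vanish. By the inequality of arithmetic and geometric means, it follows that
\begin{equation}\label{eq:NB}
N_A^\theta\le B_A .
\end{equation}
Next, for all $z\ge0$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:young}
\theta z+1-\theta-z^\theta\le(\sqrt z-1)^2 .
\end{equation}
Indeed, the right side minus the left side equals $(1-\theta)z+\theta+z^\theta-2\sqrt z$, which is at least $z^{1-\theta}+z^\theta-2\sqrt z\ge0$. Combining \eqref{eq:NB} and \eqref{eq:young},
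\[
N_A-1-p(B_A-1)\le p\big(\theta N_A+1-\theta-N_A^\theta\big)\le p\big(\sqrt{N_A}-1\big)^2 .
\]
Recall that $0\le\Phi_A\le o_A$, that $(o_A/L)_A$ is a packing, and that $\eta(m)\le\eta$. By Lemma~\ref{lem:hellinger}, the sum in \eqref{eq:dlogJ} is at most
\[
p\sum_Ao_A\,\E_m\big(\sqrt{N_A}-1\big)^2\le8\eta LpD .
\]
The two bounds add up to zero. This proves \eqref{eq:derivative} and Lemma~\ref{lem:profile}. \qed

\section{Amplification of the Contraction Profile}\label{sec:amplify}

In this section we prove Lemma~\ref{lem:amplify}. Write $\kappa=\kappa_\mu$. We use a recursion which, for $k=2$, resembles the polarization of erasure channels \cite{Ari09}.

\begin{lemma}\label{lem:recursion}
Let $k\ge2$ be an integer and let $\kappa(1/k)\le a\le1$. For every $q\le1/k$,
\[
\kappa(q)\le a\,\kappa(kq)+(1-a)\,\kappa\Big(\binom k2q^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $m=\mu^\tau$ and $\nu\ll m$, and write $D(S)=\KL{\nu_S}{m_S}$. Let $S_1,\dots,S_k$ be independent copies of a $q$-sparse random set. Their union $U$ is $kq$-sparse. The set $W$ of vertices that lie in at least two of them is $\binom k2q^2$-sparse.

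Condition on $S_1,\dots,S_k$. For a uniform index $i$, the set $S_i\setminus W$ is a $(1/k)$-sparse subset of $U$. For each $\sigma$ in the support of $\nu_W$, apply the definition of $\kappa(1/k)$ to $m^\sigma$ and to the distribution with density $\nu^\sigma_U/m^\sigma_U$ relative to $m^\sigma$. Averaging over $\sigma\sim\nu_W$ and using the chain rule gives
\[
\frac1k\sum_{i=1}^k\big(D(S_i\cup W)-D(W)\big)\le a\big(D(U)-D(W)\big).
\]
Since $D(S_i)\le D(S_i\cup W)$, we obtain $\E D(S_1)\le a\,\E D(U)+(1-a)\,\E D(W)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
(1) Let $u_j=\kappa(k^{-j})$. This sequence is nonincreasing, and it tends to zero because $\kappa(q)\le nq$. For $j\ge3$ we have $\binom k2k^{-2j}\le k^{-(j+1)}$. So Lemma~\ref{lem:recursion} with $a=1/3$ gives
\[
2(u_j-u_{j+1})\le u_{j-1}-u_j .
\]
Summing over $j\ge3$ yields $2u_3\le u_2\le1/3$.

(2) Let $u_j=\kappa(2^{-j})$ and $a=1-\frac1{2C}$. By \eqref{eq:BF-kappa} and Lemma~\ref{lem:recursion} with $k=2$,
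\[
u_j\le a\,u_{j-1}+(1-a)\,u_{2j}\qquad(j\ge1).
\]
Put $z=\sqrt a$ and $j_0=\lceil3C\rceil$, so that $z^{j_0}\le\e^{-3/4}<1/2$. Let $b_j=z^{j-j_0}$. For $j>j_0$ we have $(1+z)z^j\le1$, and hence
\[
a\,b_{j-1}+(1-a)\,b_{2j}=b_j\big(z+(1-z^2)z^j\big)\le b_j .
\]
Thus $d_j=u_j-b_j$ satisfies $d_j\le a\,d_{j-1}+(1-a)\,d_{2j}$ for $j>j_0$. Also $d_j\le0$ for $j\le j_0$, and $d_j\to0$.

If some $d_j$ were positive, the sequence would attain its maximum. The first maximizing index $j$ would exceed $j_0$ and satisfy $d_j\le d_{j-1}$, a contradiction. So $u_j\le b_j$ for all $j$. In particular $u_{4j_0}\le z^{3j_0}<1/8$.
\end{proof}

\section{Applications to Spin Systems}

\subsection{The Ising model in the uniqueness regime}

Block factorization for the unperturbed model is known \cite{CCP25}. We include a short derivation with an explicit constant that is uniform in the fields, following \cite{GP27}.

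\begin{lemma}\label{lem:ising}
Every Ising model satisfying \eqref{eq:unique} satisfies $\BF(54^{K})$, where $K=1+2/\delta$.
\end{lemma}

\begin{proof}
We use two known facts.
\begin{itemize}
\item The model is $(2/\delta)$-spectrally independent with all fields \cite[Section 8]{CFYZ21}. By entropic independence \cite{AJKPV21a}, every $m=\mu^\tau$ and $\nu\ll m$ therefore satisfy $\sum_v\KL{\nu_v}{m_v}\le K\,\KL\nu m$.
\item Let $T_t$ contain each vertex independently with probability $t$. Select each edge $e$ independently with probability $1-\e^{-o_e}$, where $\sum_{e\ni v}o_e\le B$ for all $v$. Then the set of vertices on no selected edge stochastically dominates $T_t$ for $t=1-\sqrt{1-\e^{-B}}$ \cite[Lemma 4.1]{GP27}.
\end{itemize}
Let $\varphi(t)=\E\,\mu[\Ent_{T_t}f]$. The chain rule and the first fact, applied given the spins outside $T_t$, show that
\[
t\varphi'(t)=\E\sum_{v\in T_t}\big(\mu[\Ent_{T_t}f]-\mu[\Ent_{T_t\setminus\{v\}}f]\big)\le K\varphi(t).
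\]
Hence $\varphi(t)\ge t^K\Ent_\mu f$.

Write $\mu=\rho^{(\Psi)}$, where $\rho$ is the product measure defined by the fields and $\Psi$ consists of the edge terms. Then $\norm\Psi\le\Delta\log\frac\Delta{\Delta-2}\le\log27$, so the second fact applies with $t\ge1/54$. By \eqref{eq:lower}, $\E_\sigma\Ent_{\rho^\sigma}f\ge54^{-K}\Ent_\mu f$. Shearer's inequality for $\rho^\sigma$ and \eqref{eq:upper} now give the claim for the empty pinning. The same proof applies under every pinning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Let $C=54^{1+2/\delta}$ and $r_\delta=1/(50C^2)$. By Lemma~\ref{lem:ising} and Theorem~\ref{thm:stable}(2), $\pi=\mu^{(\Phi)}$ satisfies $\BF(2C^2)$.

To avoid any dependence on the fields we use a standard warm start. In the notation above, $\pi=\rho^{(\Psi+\Phi)}$ and $\norm{\Psi+\Phi}\le4$. So $\pi\ge\e^{-4n}\rho$ pointwise, and an update at $v$ produces spin $c$ with probability at most $\e^4\rho_v(c)$.

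After $\lceil n\log(2n/\epsilon)\rceil$ steps, every vertex has been chosen with probability at least $1-\epsilon/2$. Condition on any such sequence of choices, and let $\nu$ be the resulting law. Considering the last update of each vertex gives $\nu\le\e^{4n}\rho$, so $\KL\nu\pi\le8n$. By \eqref{eq:decay} and Pinsker's inequality, $\lceil2C^2n\log(16n/\epsilon^2)\rceil$ more steps bring $\nu$ within distance $\epsilon/2$ of $\pi$.
\end{proof}

\subsection{Pairwise systems and the lattice}

\begin{proof}[Proof of Corollary~\ref{cor:pairwise}]
Under the stated hypotheses, $\mu$ satisfies $\BF(C)$ with $C$ depending only on $b$ and $\eta_0$ \cite[Theorem 1.1]{GP27}. For bounded degrees this is due to \cite{BCCPSV22}. Take $r=1/(50C^2)$, so that $\mu^{(\Phi)}$ satisfies $\BF(2C^2)$. Every feasible configuration has probability at least $(b/\e)^n$ under $\mu^{(\Phi)}$. So the initial relative entropy is at most $n\log(\e/b)$, and the claim follows from \eqref{eq:decay} and Pinsker's inequality.
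\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
In a ferromagnetic Ising model with arbitrary fields, the covariance of two spins is nonnegative and at most their zero-field correlation \cite{DSS23}. Above the critical temperature these correlations are summable \cite{ABF87}. Hence the Ising measures on boxes $\Lambda$ with free boundary satisfy the hypotheses of Corollary~\ref{cor:pairwise} uniformly in $\Lambda$. As in its proof, they satisfy $\BF(C)$ for a single $C$.

Take $r=1/(3C)$. Let $\pi^\Lambda$ be the Ising measure on $\Lambda$, perturbed by the terms of $\Phi$ contained in $\Lambda$. By Lemma~\ref{lem:BF-SI} and Theorem~\ref{thm:lip}, $\eta(\pi^\Lambda)\le30C$.

Translation-invariant Gibbs measures exist \cite{Geo11}. Let $\nu$ and $\nu'$ be two of them. Let $b_\Lambda$ be the total oscillation of all terms, including Ising edges, that meet both $\Lambda$ and its complement. By summability, $b_\Lambda=o(|\Lambda|)$ along growing cubes. The DLR equations give $\nu_\Lambda\le\e^{b_\Lambda}\pi^\Lambda$, so $\KL{\nu_\Lambda}{\pi^\Lambda}\le b_\Lambda$. The same holds for $\nu'$.

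Fix a finite nonempty set $S$. It has $(1-o(1))|\Lambda|$ translates inside $\Lambda$, and they form a packing with weights $1/|S|$. By Lemma~\ref{lem:hellinger}, the squared Hellinger distances from $\pi^\Lambda$ to $\nu$ and to $\nu'$ on these translates add up to at most $480C|S|b_\Lambda=o(|\Lambda|)$. So on some translate both distances are $o(1)$. The triangle inequality and translation invariance give $\nu_S=\nu'_S$. Since $S$ was arbitrary, $\nu=\nu'$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABF87} M. Aizenman, D. Barsky, R. Fern\'andez. The phase transition in a general class of Ising-type models is sharp. \emph{J. Stat. Phys.}, 1987.
\bibitem{AJKPV21a} N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.
\bibitem{AJKPV21b} N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence II: Optimal sampling and concentration via restricted modified log-Sobolev inequalities. arXiv:2111.03247.
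\bibitem{AJKPV24} N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{SODA}, 2024.
\bibitem{AKV24} N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. \emph{STOC}, 2024.
\bibitem{ALO20} N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.
\bibitem{Ari09} E. Ar{\i}kan. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem{Bar24} A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.
\bibitem{BCCPSV22} A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. \v{S}tefankovi\v{c}, E. Vigoda. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. \emph{SODA}, 2022.
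\bibitem{CCP25} P. Caputo, Z. Chen, D. Parisi. Factorizations of relative entropy using stochastic localization. arXiv, 2025.
\bibitem{CMT15} P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse}, 2015.
\bibitem{CP21} P. Caputo, D. Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.}, 2021.
\bibitem{CC09} E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 2009.
\bibitem{CFYZ21} X. Chen, W. Feng, Y. Yin, X. Zhang. Optimal mixing time for the Ising model in the uniqueness regime. arXiv, November 2021.
\bibitem{CFYZ22} X. Chen, W. Feng, Y. Yin, X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. \emph{FOCS}, 2022.
\bibitem{CJMYZ26} X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang. Edge-tilting field dynamics: Rapid mixing at the uniqueness threshold and optimal mixing for Swendsen--Wang dynamics. arXiv:2604.10525.
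\bibitem{CE22} Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{CLV21} Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.
\bibitem{DSS23} J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields}, 2023.
\bibitem{Dob68} R. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.}, 1968.
\bibitem{DM88} R. Dobrushin, M. Martirosyan. Nonfinite perturbations of Gibbs fields. \emph{Theoret. Math. Phys.}, 1988.
\bibitem{DS87} R. Dobrushin, S. Shlosman. Completely analytical interactions: Constructive description. \emph{J. Stat. Phys.}, 1987.
\bibitem{ES88} R. Edwards, A. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D}, 1988.
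\bibitem{Geo11} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter, 2011.
\bibitem{Gro75} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem{GP27} H. Guo, C. Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.
\bibitem{HS87} R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 1987.
\bibitem{LLP10} D. Levin, M. Luczak, Y. Peres. Glauber dynamics for the mean-field Ising model: Cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields}, 2010.
\bibitem{MS13} E. Mossel, A. Sly. Exact thresholds for Ising--Gibbs samplers on general graphs. \emph{Ann. Probab.}, 2013.
\end{thebibliography}

\end{document}
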